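\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\row}{\mathsf{row}}

\title{The Price of Simultaneous Optimality on $\ell_p^p$-metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu, Upadhyay and Zou showed that, for each fixed $p\ge2$, some matrix mechanism answers $m$ linear queries with nearly optimal $\ell_p^p$ error under approximate differential privacy. The mechanism depends on $p$. We determine the worst-case cost of removing this dependence, in their model of unrestricted real inputs. For $0<\eps\le1$ and $0\le\delta\le\eps/100$, the factor within which one $(\eps,\delta)$-private mechanism can match the optimal errors for all $p\ge2$ is
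\[
\Theta\Big(\min\Big\{(\log m)^{1/2},\ (\log m)^{1/4}\sqrt{\log(\eps/\delta)}\Big\}\Big).
\]
The lower bound uses only counting queries and $p\in[2,4]$. It applies to arbitrary mechanisms, even with post-processing that depends on $p$. The upper bound holds for every workload, with no guarantee on running time. For one factorization competing with all the norms $\gamma_{(p)}$, the factor is $\Theta((\log m)^{1/4})$. For all convex per-query losses in place of $p$-th powers, it is $\Theta(\min\{\log m,\sqrt{\log m\,\log(\eps/\delta)}\})$.
\end{abstract}

\maketitle

\section{Introduction}

Private statistics are usually published once and then read by many analysts, who need not measure error in the same way. We ask how well one release of linear queries can serve all of them. A dataset is a vector $x\in\R^n$, a \emph{workload} is a matrix $A\in\R^{m\times n}$, and the goal is to approximate $Ax$ under differential privacy.

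\begin{definition}[\cite{DMNS}]
A randomized algorithm $\M$ on $\R^n$ is $(\eps,\delta)$-differentially private (DP) if $\Pr[\M(x)\in\Omega]\le e^\eps\Pr[\M(x')\in\Omega]+\delta$ for all measurable $\Omega$ whenever $\|x-x'\|_1\le1$.
\end{definition}

Liu, Upadhyay and Zou~\cite{LUZ} proposed the $\ell_p^p$-error metrics, which move from squared error towards maximum error as $p\ge2$ grows. We write
\[
\err_p(\M,A):=\sup_{x\in\R^n}\big(\E\|\M(x)-Ax\|_p^p\big)^{1/p},\qquad
\opt_p(A):=\inf_{\M\ \text{is }(\eps,\delta)\text{-DP}}\err_p(\M,A).
\]
The \emph{matrix mechanism}~\cite{LMHMR} factors $A=LR$ and outputs $L(Rx+z)$ for a Gaussian vector $z$. Let $\row(L)\in\R^m$ list the Euclidean lengths of the rows of $L$, and let $\|R\|_{1\to2}$ be the largest Euclidean length of a column of $R$. The relevant factorization norm, due to Nikolov and Tang~\cite{NT}, is
\[
\gamma_{(p)}(A):=\min_{LR=A}\|\row(L)\|_p\,\|R\|_{1\to2}.
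\]
The best matrix mechanism has error $O(\gamma_{(p)}(A)\sqrt{p\log(1/\delta)}/\eps)$. Extending the case $p=2$ of~\cite{ENU}, Liu et al.\ proved that $\opt_p(A)=\Omega(\gamma_{(p)}(A)/\eps)$ when $\eps$ and $\delta/\eps$ are small.

This optimality theorem chooses the mechanism after $p$ is known. For prefix sums, however, Liu et al.\ point out that one mechanism serves every constant $p$. They also motivate the metrics by what the whole family of moments says about the error of a mechanism. It is therefore natural to try to exchange the quantifiers in their theorem. We show that this has an unbounded cost, and we find its order.

\begin{theorem}[Informal statement of Theorems~\ref{thm:fact} and~\ref{thm:powers}]
Let $0<\eps\le1$ and $0\le\delta\le\eps/100$. In the worst case over workloads with $m$ queries, using one mechanism for all $p\ge2$ costs a factor of $\Theta((\log m)^{1/4})$ if $\delta/\eps$ is a positive constant, and $\Theta((\log m)^{1/2})$ if $\delta=0$. Using one factorization for all $p\ge2$ costs $\Theta((\log m)^{1/4})$.
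\end{theorem}

We know of no earlier bounds for this question. Three lines of work are close to it.

\begin{enumerate}
\item (Universally optimal mechanisms.) For one counting query under pure DP, the geometric mechanism is optimal for all monotone losses after post-processing~\cite{GRS,GS}. Brenner and Nissim~\cite{BN} showed that exact universality fails for histograms and for two counts, and suggested looking for approximate versions. Our results settle one such version, for worst-case error on general workloads. The recent paper~\cite{State} studies a price of universality in a different setting, the release of one private state to decision-makers.

\item (Optimality for a given metric.) Optimal factorizations of marginals are known for weighted squared error and for maximum variance~\cite{XHZK,LNT}. Tight bounds on the maximum error of prefix sums were obtained in~\cite{BDL,HL}. These results treat one objective at a time.

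\item (All-norm approximation.) Outside privacy, it is standard to reduce all $\ell_p$ norms, or all symmetric norms, to $O(\log m)$ representatives~\cite{GM,GGKT}. Splitting the privacy budget among that many factorizations loses $O(\sqrt{\log m})$. We show that the true loss is the square root of this.
\end{enumerate}

\subsection{Our Contributions}

Throughout, $m\ge2$, $0<\eps\le1$ and $0\le\delta\le\eps/100$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Put
\[
\beta:=\delta/\eps,\qquad \Lambda:=\ln(1/\beta)\in[\ln100,\infty],\qquad \Gamma(k):=\min\{k,\sqrt{k\Lambda}\}.
\]
We begin with the matrix mechanism. A workload of \emph{one-way marginals} consists of the histogram of each attribute of a record with several categorical attributes.

\begin{theorem}[One factorization for all $p$]\label{thm:fact}\
\begin{enumerate}
\item There is a nonzero workload $A$ of one-way marginals, with at most $m$ rows, such that every factorization $A=LR$ satisfies, for some $p\in[2,4]$,
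\[
\|\row(L)\|_p\|R\|_{1\to2}\gtrsim(\log m)^{1/4}\,\gamma_{(p)}(A).
\]
\item Every $A\in\R^{m\times n}$ has a factorization $A=LR$ such that, for all $p\in[2,\infty]$,
\[
\|\row(L)\|_p\|R\|_{1\to2}\lesssim(\log m)^{1/4}\,\gamma_{(p)}(A).
\]
\end{enumerate}
\end{theorem}

Our main result concerns arbitrary mechanisms and includes pure DP.

\begin{theorem}[One mechanism for all $p$]\label{thm:powers}
Let $0<\eps\le1$ and $0\le\delta\le\eps/100$.
\begin{enumerate}
\item There is a nonzero $A\in\{0,1\}^{m\times m}$, depending only on $m$, with the following property. If the mechanisms $\M_p$, $p\in[2,4]$, are post-processings of one $(\eps,\delta)$-DP algorithm, then for some $p\in[2,4]$,
\[
\err_p(\M_p,A)\gtrsim\Gamma\big(\sqrt{\log m}\big)\,\opt_p(A).
\]
\item For every $A\in\R^{m\times n}$ there is an $(\eps,\delta)$-DP mechanism $\M$ such that, for all $p\in[2,\infty)$,
\[
\err_p(\M,A)\lesssim\Gamma\big(\sqrt{\log m}\big)\,\opt_p(A).
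\]
\end{enumerate}
\end{theorem}

Part (2) compares $\M$ with the true optimum at the same $(\eps,\delta)$, and its constant does not depend on $p$. It does not follow from Theorem~\ref{thm:fact}, because the bounds of~\cite{LUZ} determine $\opt_p$ only up to a factor that grows with $p$ and $1/\delta$.

The square root inside $\Gamma$ is special to powers. Call $\Phi:[0,\infty)\to[0,\infty)$ a \emph{loss} if it is convex, $\Phi(0)=0$ and $\Phi\not\equiv0$. For a random vector $Z$, define the Orlicz norm
\[
[Z]_\Phi:=\inf\Big\{t>0:\ \E\sum\nolimits_j\Phi(|Z_j|/t)\le1\Big\}.
\]
Let $\err_\Phi(\M,A):=\sup_x[\M(x)-Ax]_\Phi$, and let $\opt_\Phi(A)$ be its infimum over $(\eps,\delta)$-DP mechanisms. The loss $\Phi(z)=z^p$ gives $[Z]_p:=(\E\|Z\|_p^p)^{1/p}$ and recovers $\err_p$.

\begin{theorem}[One mechanism for all losses]\label{thm:losses}
Let $0<\eps\le1$ and $0\le\delta\le\eps/100$.
\begin{enumerate}
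\item There is a nonzero $A\in\{0,1\}^{m\times m}$, depending only on $m$, with the following property. If the mechanisms $\M_\Phi$ are post-processings of one $(\eps,\delta)$-DP algorithm, then $\err_\Phi(\M_\Phi,A)\gtrsim\Gamma(\log m)\,\opt_\Phi(A)$ for some loss $\Phi$ with $0<\opt_\Phi(A)<\infty$.
\item For every $A\in\R^{m\times n}$ there is an $(\eps,\delta)$-DP mechanism $\M$ with $\err_\Phi(\M,A)\lesssim\Gamma(\log m)\,\opt_\Phi(A)$ for every loss $\Phi$.
\end{enumerate}
\end{theorem}

\medskip\noindent\emph{Organization of the proof.}
Section~\ref{sec:lower} proves the three lower bounds. Appendix~\ref{app:prelim} states the results that we quote, and Appendix~\ref{app:overview} outlines the method and its sources. The upper bounds are proved in Appendix~\ref{app:upper}. Both directions use a regularization lemma, which is proved in Appendix~\ref{app:reg} independently of the rest.

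\section{Lower Bounds for Simultaneous Optimality}\label{sec:lower}

Each hard workload has $k$ blocks of queries. Block $u\in[k]$ has about $d_u$ rows, and on its own it can be answered with error about $\sqrt{r_u}/\eps$ per row. We arrange that each block dominates the error in one metric. A mechanism designed for the $v$-th metric gives block $u$ the fraction $\pi_{u-v}$ of its budget, where
\[
\pi_j:=2^{-|j|/4}/12,\qquad \sum\nolimits_{j\in\mathbb Z}\pi_j\le1 .
\]
A mechanism that serves all $k$ metrics must be accurate on every block. For the $\ell_p^p$-metrics we take
\begin{equation}\label{eq:params}
d_u=2^{8k(k+u)},\qquad r_u=4^{4k^2-(k+u)^2},\qquad p_v=\frac{4k}{k+v}\in[2,4].
\end{equation}
Then $r_u<d_u\le2^{16k^2}$ are powers of two, and completing the square gives
\begin{equation}\label{eq:square}
d_u^{1/p_v}\sqrt{r_u}=2^{-(u-v)^2}\,d_v^{1/p_v}\sqrt{r_v}.
\end{equation}
All three lower bounds are trivial for bounded $m$, since the ratios in question are at least $1$. So we assume $m\ge2^{18}$.

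\subsection{Lower bound on factorizations}

\begin{proof}[Proof of Theorem~\ref{thm:fact}(1)]
Use \eqref{eq:params} with $k=\lfloor\sqrt{(\log_2m)/18}\rfloor$. For each $u\in[k]$, a record has $r_u$ attributes with $d_u/r_u\ge2$ values each. Let $A_u$ consist of the $d_u$ rows of their histograms, and let $A$ stack the $A_u$. It has at most $m$ rows.

Stacking the matrices $\sqrt{\pi_{u-v}/r_u}\,A_u$ gives a right factor whose columns have length at most $1$. The corresponding left factor is diagonal. By \eqref{eq:square},
\[
\gamma_{(p_v)}(A)\le\sum\nolimits_u d_u^{1/p_v}\sqrt{r_u/\pi_{u-v}}\lesssim d_v^{1/p_v}\sqrt{r_v}.
\]
Suppose that $A=LR$, that $\|R\|_{1\to2}=1$, and that $\|\row(L)\|_{p_v}\le U\gamma_{(p_v)}(A)$ for all $v$. Then the rows of $L$ in block $v$ have average length $O(U\sqrt{r_v})$. For each attribute $j$ keep its shortest row, of length $\lambda_j$, and call the resulting matrix $L'$. By convexity, the $r_v$ attributes of block $v$ contribute $\Omega(U^{-2})$ to $\sum_j\lambda_j^{-2}$.

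Every $0/1$ vector is a column of $L'R$. So every sign vector $\xi$ equals $L'w$ for some $w$ with $\|w\|_2\le2$. Hence $\Sigma=L'L'^\top$ is invertible and $\xi^\top\Sigma^{-1}\xi\le4$. Averaging over $\xi$ gives
\[
4\ge\operatorname{tr}\Sigma^{-1}\ge\sum\nolimits_j1/\Sigma_{jj}=\sum\nolimits_j\lambda_j^{-2}\gtrsim k/U^2 .
\]
Thus $U\gtrsim\sqrt k\gtrsim(\log m)^{1/4}$.
\end{proof}

\subsection{Reduction to smooth noise}

For a nonzero workload $A$, put
\[
K:=\{Ax:\|x\|_1\le1/\eps\},\qquad D:=\max_{a\in K}\|a\|_\infty=\max_{i,j}|A_{ij}|/\eps .
\]
Let $\partial_a$ be the derivative along $a$. The universal constant $C_0\ge1$ below is fixed in Appendix~\ref{app:reg}.

\begin{definition}
A random vector $Z\in\R^m$ is \emph{smooth} if it has a $C^\infty$ density $g$ with integrable gradient, and its \emph{score} $S_a:=\partial_ag/g$ satisfies
\[
\E\big(|S_a(Z)|-C_0\big)_+^2\le C_0\beta\qquad\text{for all }a\in K .
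\]
\end{definition}

We set $S_a=0$ where $g=0$. The gradient vanishes at those points, so $\partial_ag=S_ag$ everywhere. We write $Z_Q$ for the restriction of $Z$ to a set $Q$ of rows, and $[1]_\Phi$ for the norm of the constant scalar $1$.

\begin{lemma}[Regularization]\label{lem:reg}
Let $\M$ be $(\eps,\delta)$-DP with $e_\infty(\M):=\sup_x\E\|\M(x)-Ax\|_\infty<\infty$, and let $\eta>0$.
\begin{enumerate}
\item There is a smooth $Z$ with a log-concave density such that, for every $Q\subseteq[m]$ and every loss $\Phi$,
\[
[Z_Q]_\Phi\le3\sup\nolimits_x[(\M(x)-Ax)_Q]_\Phi+\eta[1]_\Phi .
\]
\item There is a smooth $Z^*$ such that, for every $w\ge0$,
\[
\Pr\big[\|Z^*\|_\infty>12e_\infty(\M)+\eta+3Dw\big]\le6(e^{-w}-\beta)_+ .
\]
\end{enumerate}
\end{lemma}

\subsection{Lower bound on general mechanisms}

Under pure DP, $r$ one-way marginals need error of order $r/\eps$ rather than $\sqrt r/\eps$. We therefore replace them with parity queries.

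Let $r_u\le d_u$ be any powers of two, for $u\in[k]$, and let $d=\max_ud_u$. Columns are indexed by records $(b,y)\in\{0,1\}^k\times\mathbb Z_d$. Define a histogram $P_u$ with $d_u$ cells by
\[
P_ue_{(b,y)}:=b_u\,e_{y\bmod d_u}.
\]
Let $H_r$ be the $r\times r$ Hadamard matrix with entries $\pm1$, and let $J_r$ be the all-ones matrix. Block $u$ of $A$ consists of the two matrices
\begin{equation}\label{eq:workload}
A_u^\pm:=\Big(I_{d_u/r_u}\otimes\tfrac12(J_{r_u}\pm H_{r_u})\Big)P_u .
\end{equation}
So $A$ is a $0/1$ matrix with $2\sum_ud_u$ rows and $2^kd$ columns. Within this section, $z_u=(z_u^+,z_u^-)$ denotes block $u$ of a vector $z$.

For $v\in[k]$, let $\mathcal L_v$ add independent Laplace noise of scale $1/(\eps\pi_{u-v})$ to each cell of each $P_ux$, and then apply the left factors in \eqref{eq:workload}. Each $P_u$ has $\ell_1$-sensitivity $1$, so $\mathcal L_v$ is $(\eps,0)$-DP. Its error in a row of block $u$ is a sum of at most $r_u$ independent Laplace variables. This error therefore has $L^4$ norm $O(\sigma_{u,v})$, where
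\begin{equation}\label{eq:laplace}
\sigma_{u,v}:=2^{|u-v|/4}\sqrt{r_u}/\eps .
\end{equation}
No private mechanism can do as well as $\mathcal L_u$ on block $u$ for all $u$ at once.

\begin{lemma}\label{lem:hard}
Let $A$ be given by \eqref{eq:workload} and let $U>0$. Suppose that $\M$ is $(\eps,\delta)$-DP and $\E\|(\M(x)-Ax)_u\|_1\le Ud_u\sqrt{r_u}/\eps$ for all $x$ and $u$. Then $U\gtrsim\Gamma(k)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:reg}(1) with $\Phi(z)=z$ and $\eta=U/\eps$. It gives a smooth log-concave $Z$ with $\E\|Z_u\|_1\le4Ud_u\sqrt{r_u}/\eps$ for all $u$.

\emph{Step 1: one accurate statistic per block.} Write $\bar z_u=z_u^+-z_u^-$ and $F_u=I_{d_u/r_u}\otimes H_{r_u}$. Then $A_u^+-A_u^-=F_uP_u$ and $F_uF_u^\top=r_uI$. Let $\Pi_u$ project onto the coordinates $i$ with $\E|\bar Z_{u,i}|\le16U\sqrt{r_u}/\eps$. There are at least $3d_u/4$ of them. By Lemma~\ref{lem:logconcave}, each has $\E\bar Z_{u,i}^2\le C_1U^2r_u/\eps^2$ for a universal $C_1$. For $y\in\mathbb Z_d$, put $f_{u,y}=\Pi_uF_ue_{y\bmod d_u}$ and
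\[
\ell_{u,y}(z):=\frac{\eps}{r_u}\langle f_{u,y},\bar z_u\rangle,\qquad
a_{u,y}:=\frac{1}{2\eps}Ae_{(e_u,y)},\qquad
\alpha_{u,y}:=\frac{\|f_{u,y}\|_2^2}{r_u}\in[0,1].
\]
Then $\ell_{u,y}(a_{u,y})=\alpha_{u,y}/2$. For uniformly random $y$,
\[
\E_y\alpha_{u,y}=\frac{\operatorname{tr}\Pi_u}{d_u}\ge\frac34,\qquad
\E_y\E\,\ell_{u,y}(Z)^2=\frac{\eps^2}{r_ud_u}\E\|\Pi_u\bar Z_u\|_2^2\le C_1U^2 .
\]
Let $\tau=2\sqrt{C_1}\,U$. We can fix $y$, and drop it from the notation, so that
\[
\sum\nolimits_u\big(\alpha_u-\E\ell_u(Z)^2/\tau^2\big)\ge k/2 .
\]
Let $\psi_u$ be $\ell_u/\tau$ clipped to $[-1,1]$. Integration by parts and Chebyshev's inequality give
\begin{equation}\label{eq:parts}
-\sum_u\E[\psi_u(Z)S_{a_u}(Z)]=\sum_u\frac{\alpha_u}{2\tau}\Pr[|\ell_u(Z)|<\tau]\ge\frac{k}{4\tau}.
\end{equation}

\emph{Step 2: one record affects all blocks.} For $\xi\in\{\pm1\}^k$, put $b=(\mathbf1+\xi)/2$. Then
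\[
a(\xi):=\sum\nolimits_u\xi_ua_u=\tfrac1{2\eps}A\big(e_{(b,y)}-e_{(\mathbf1-b,y)}\big)\in K .
\]
Let $\xi$ be uniform and independent of $Z$. Put $\theta=\Gamma(k)/k\le1$ and $W=\prod_u(1-\theta\xi_u\psi_u(Z))\ge0$. Averaging over $\xi$ alone,
\[
\E_\xi W=1,\qquad \E_\xi[W\xi_u]=-\theta\psi_u(Z),\qquad \E_\xi W^2\le e^{k\theta^2}.
\]
The score is linear in $a$. So \eqref{eq:parts}, Cauchy--Schwarz and smoothness yield
\[
\frac{\theta k}{4\tau}\le\E[WS_{a(\xi)}(Z)]
\le C_0+\E\big[W(|S_{a(\xi)}(Z)|-C_0)_+\big]
\le C_0+\sqrt{e^{k\theta^2}C_0\beta}\le2C_0 ,
\]
where the last step uses $k\theta^2\le\Lambda$. Hence $\tau\ge\Gamma(k)/(8C_0)$.
\end{proof}

\subsection{Application I: the $\ell_p^p$-metrics}

\begin{proof}[Proof of Theorem~\ref{thm:powers}(1)]
Use \eqref{eq:workload} with the parameters \eqref{eq:params} and $k=\lfloor\sqrt{(\log_2m)/18}\rfloor$. Both dimensions of $A$ are at most $2^{18k^2}\le m$. Padding with zero rows and columns does not change any optimal error, and a mechanism for the padded matrix restricts to one for $A$. So it suffices to treat $A$. Since $p_v\le4$, equations \eqref{eq:laplace} and \eqref{eq:square} give
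\[
\opt_{p_v}(A)\le\err_{p_v}(\mathcal L_v,A)\lesssim\sum\nolimits_ud_u^{1/p_v}\sigma_{u,v}\lesssim d_v^{1/p_v}\sqrt{r_v}/\eps .
\]
Suppose that $\err_{p_v}(\M_{p_v},A)\le U\opt_{p_v}(A)$ for all $v$. Let $\M$ run the common private algorithm once and take block $v$ of its output from $\M_{p_v}$. Then $\M$ is $(\eps,\delta)$-DP, and by H\"older's inequality
\[
\E\|(\M(x)-Ax)_v\|_1\le(2d_v)^{1-1/p_v}\,U\opt_{p_v}(A)\lesssim Ud_v\sqrt{r_v}/\eps .
\]
Lemma~\ref{lem:hard} gives $U\gtrsim\Gamma(k)\gtrsim\Gamma(\sqrt{\log m})$.
\end{proof}

\subsection{Application II: general losses}

For $s>0$, define the \emph{hinge loss} $\Phi_s(z):=(z-1)_+/s$. For $t>0$,
\begin{equation}\label{eq:hinge}
[Z]_{\Phi_s}\le t\iff\mathcal H_Z(t)\le st,\qquad\text{where }\mathcal H_Z(t):=\E\sum\nolimits_j(|Z_j|-t)_+ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:losses}(1)]
Use \eqref{eq:workload} with $k=\lfloor(\log_2m)/9\rfloor$, $d_u=2^{4k+3u}$ and $r_u=16^{k-u}$. Both dimensions are at most $2^{9k}\le m$, and we pad as before. Let $E$ be the error of $\mathcal L_v$. We have $(|z|-t)_+\le\min\{|z|,z^2/t\}$. So for $t\ge\sigma_{v,v}$,
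\[
\mathcal H_E(t)\lesssim\sum_{u\le v}d_u\sigma_{u,v}+\sum_{u>v}\frac{d_u\sigma_{u,v}^2}{\sigma_{v,v}}
=d_v\sigma_{v,v}\Big(\sum_{u\le v}2^{-3(v-u)/4}+\sum_{u>v}2^{-(u-v)/2}\Big)\lesssim d_v\sigma_{v,v}.
\]
By \eqref{eq:hinge}, $\opt_{\Phi_{d_v}}(A)\lesssim\sqrt{r_v}/\eps$. This optimum is positive by Lemma~\ref{lem:one}.

Any random vector $Z$ with $[Z]_{\Phi_{d_v}}\le t$ has $\E\|Z_v\|_1\le2d_vt+\mathcal H_Z(t)\le3d_vt$. Suppose that each $\M_{\Phi_{d_v}}$ is within a factor $U$ of optimal for its loss. Taking block $v$ from $\M_{\Phi_{d_v}}$ then gives a mechanism that satisfies the hypothesis of Lemma~\ref{lem:hard} with $O(U)$ in place of $U$. Hence $U\gtrsim\Gamma(k)\gtrsim\Gamma(\log m)$.
\end{proof}

\section{Discussion and Limitations}

The optimality theorem of~\cite{LUZ} can be made uniform in $p$ at a cost of order $(\log m)^{1/4}$. A loss of this order is unavoidable for every kind of mechanism, even on $2\le p\le4$. On that range, and for fixed privacy parameters, the matrix mechanism is within a constant of optimal for each $p$ separately.

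Our prices are worst-case over workloads, and a particular workload may have a much smaller one. They grow slowly, and we have not optimized constants. As in~\cite{LUZ}, datasets range over all of $\R^n$. We do not treat datasets of bounded size, nor the regimes $\eps>1$ and $\delta>\eps/100$. Finally, the mechanisms in Theorems~\ref{thm:powers}(2) and~\ref{thm:losses}(2) are assembled from near-optimal mechanisms for single metrics, and we make no claim about their running time.

\appendix

\section{Basic Definitions and Preliminaries}\label{app:prelim}

\noindent\emph{Losses.} A loss is continuous, nondecreasing and superadditive, and it grows at least linearly at infinity. In particular, $\err_\Phi(\M,A)<\infty$ implies $e_\infty(\M)<\infty$. Every loss has the form $\Phi(z)=\int_{[0,\infty)}(z-t)_+\,\nu(dt)$ for a positive measure $\nu$. The norm $[\cdot]_p$ is an $L^p$ norm on a measure space of total mass $m$. By H\"older's inequality, $\ln[Z]_p$ is convex in $1/p$, and $[Z]_q\le m^{1/q-1/p}[Z]_p$ for $q\le p$.

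\medskip\noindent\emph{Log-concavity.} We quote the following results.

\begin{lemma}[{Pr\'ekopa~\cite{Pre}; Borell, see \cite[Section 2.4]{BGVV}}]\label{lem:logconcave}
Marginals and convolutions of log-concave functions are log-concave. If a real random variable $\zeta$ has a log-concave density and $1\le q\le p$, then $\|\zeta\|_{L^p}\lesssim(p/q)\|\zeta\|_{L^q}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.2 and Remark 2.3]{DSS}}]\label{lem:dss}
Let $X\in\R^m$ have a finite first moment and not be supported on a hyperplane. Among lower semicontinuous convex functions $V:\R^m\to(-\infty,\infty]$ that tend to infinity at infinity, the functional $\E V(X)+\int e^{-V}$ has a unique minimizer. For this minimizer, $\E V(X)$ is finite and $e^{-V}$ is a probability density. If $Y$ has this density, then $\E f(Y)\le\E f(X)$ for every convex $f:\R^m\to(-\infty,\infty]$.
\end{lemma}

The law of $Y$ is the \emph{log-concave projection} of the law of $X$. Differentiating the functional at $sV$ with respect to $s$, at $s=1$, gives
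\begin{equation}\label{eq:equalV}
\E V(X)=\E V(Y).
\end{equation}

\begin{lemma}[Strassen~\cite{Str}]\label{lem:strassen}
If $X,Y\in\R^m$ are integrable and $\E f(Y)\le\E f(X)$ for all convex $f$, then they can be coupled so that $\E[X\mid Y]=Y$.
\end{lemma}

\noindent\emph{Differential privacy.} Mechanisms are Markov kernels. Iterating the definition of DP gives group privacy: if $\|x-x'\|_1\le j$ for an integer $j$, and $\varphi$ takes values in $[0,1]$, then
\begin{equation}\label{eq:group}
\E\varphi(\M(x))\le e^{j\eps}\E\varphi(\M(x'))+(e^{j\eps}-1)\beta .
\end{equation}
Let $\opt_{\max}(A)$ be the infimum of $e_\infty(\M)$ over $(\eps,\delta)$-DP mechanisms. The Laplace mechanism shows that $\opt_{\max}$, $\opt_p$ and $\opt_{\Phi_s}$ are finite. The standard two-point argument bounds them from below.

\begin{lemma}\label{lem:one}
Let $A\ne0$. For every loss $\Phi$, every $p\ge2$ and every $0<s<1$,
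\[
\opt_{\max}\gtrsim D,\quad \opt_\Phi\gtrsim D[1]_\Phi,\quad \opt_p\gtrsim D\min\{p,\Lambda\},\quad \opt_{\Phi_s}\gtrsim D\min\{\ln(1/s),\Lambda\}.
\]
\end{lemma}

\begin{proof}
Choose $i,c$ with $|A_{ic}|=\eps D$, and a finite $w\in(0,\Lambda/2]$. On the inputs $0$ and $\lceil w/\eps\rceil e_c$, the answers to query $i$ differ by at least $wD$. Let $q$ be the larger, over these two inputs, of the probability that the error on query $i$ is at least $wD/2$. By \eqref{eq:group}, $1-q\le e^{w+1}(q+\beta)$. Since $e^{w+1}\beta\le e\sqrt\beta<1/2$, we get $q\ge e^{-w}/8$.

With $w=1$, the expected absolute error on query $i$ is $\Omega(D)$ for some input. This gives the first bound, and Jensen's inequality gives the second. For the third, take $w=\min\{p,\Lambda\}/2$. For the fourth, take $w=\min\{\ln(1/s),\Lambda/2\}$, so that $q\ge s/8$. Any $t$ admissible in \eqref{eq:hinge} then has $(wD/2-t)s/8\le st$, that is, $t\ge wD/18$.
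\end{proof}

\section{High-Level Overview of Our Techniques}\label{app:overview}

\subsection{Why $\sqrt{\log m}$ exponents matter}
View $\ln\opt_p(A)$ as a function of $1/p$. For $p=O(\log m)$ we show that, up to an additive constant, it is convex with slopes $O(\log m)$. Such a function is within a constant of a polygon with $O(\sqrt{\log m})$ vertices. By H\"older's inequality, a mechanism that is good at the vertices is good between them. One more mechanism handles all larger $p$, and merging $k$ mechanisms costs $O(\Gamma(k))$. The parameters \eqref{eq:params} make the function follow a parabola, for which this many vertices are needed.

\subsection{Comparison of techniques}
The factor $\Gamma(k)$ has the familiar form of basic and advanced composition~\cite{DRV}. Those theorems need components with smaller privacy parameters, whereas we are given arbitrary near-optimal mechanisms at the final parameters $(\eps,\delta)$. Rescaling the noise of such a mechanism need not improve its privacy. Lemma~\ref{lem:reg} replaces it with noise for which rescaling works.

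That lemma starts from the reduction to additive noise of~\cite{BDKT}, also used in~\cite{ENU,LUZ}. Dong, Su and Zhang~\cite{DSZ} suggested that general noise might be replaceable by log-concave noise. We prove the form that we need using the projection of~\cite{DSS}. Smoothing by a sum of three copies follows the Fisher information bounds of~\cite{BCG}.

The rule that merges estimates is a version of Lepskii's method, in the form of intersecting confidence intervals~\cite{Lep,GN}. The quadratic rate for approximating convex functions by polygons is classical; see~\cite{Rote}. Reducing convex losses to hinges is the majorization argument behind~\cite{GM}. Step 2 of Lemma~\ref{lem:hard} is a score version of the fingerprinting bound for $k$ one-way marginals~\cite{BUV,SU}; see also~\cite{LT}.

\section{Proof of the Upper Bounds}\label{app:upper}

We assume $A\ne0$ and omit it from $\opt$. By Lemma~\ref{lem:reg}(1) with $\eta=D$ and by Lemma~\ref{lem:one}, for every loss with $\opt_\Phi<\infty$ there is a smooth log-concave $Z^\Phi$ with
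\begin{equation}\label{eq:nearopt}
[Z^\Phi]_\Phi\lesssim\opt_\Phi .
\end{equation}
We write $Z^{(p)}$ when $\Phi(z)=z^p$.

\subsection{Merging mechanisms}

\begin{lemma}\label{lem:merge}
Let $Z^1,\dots,Z^k$ be smooth. There is a random vector $E$ such that $x\mapsto Ax+E$ is $(\eps,\delta)$-DP and, for every loss $\Phi$,
\[
[E]_\Phi\le32C_0\Gamma(k)\min\nolimits_i[Z^i]_\Phi .
\]
\end{lemma}

\begin{proof}
Take the $Z^i$ independent. Let $\sigma=4C_0\Gamma(k)\ge4C_0\sqrt k$ and $y^i=Ax+\sigma Z^i$.

\emph{Step 1: the tuple $(y^1,\dots,y^k)$ is private.} Fix $a\in K$, and let $S$ be the sum of the $k$ scores along $-a$. Each score has mean zero. Split it into its clipping to $[-C_0,C_0]$ and the remainder, and center both parts. This gives $S=S'+S''$. Here $S'$ is a sum of $k$ independent centered variables with ranges of length $2C_0$, and $\E S''^2\le kC_0\beta$.

If $\Gamma(k)=k$, then $S'\le\sigma/2$ always. Otherwise $\sigma^2=16C_0^2k\Lambda$, and Hoeffding's inequality gives
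\[
\E(S'-\sigma/2)_+\le\int_{\sigma/2}^\infty e^{-t^2/(2kC_0^2)}\,dt\le\frac{2kC_0^2}{\sigma}\,\beta .
\]
Also $\E(S''-\sigma/2)_+\le\E S''^2/(2\sigma)\le kC_0\beta/(2\sigma)$. In both cases, $\E(S-\sigma)_+\le\sigma\beta/2$.

For a Borel set $\Omega$, let $F(t)=\Pr[(Z^i+ta)_i\in\Omega]$. Differentiating the joint density gives
\[
F'(t)=\E\big[S\cdot\mathbf1\{(Z^i+ta)_i\in\Omega\}\big]\le\sigma F(t)+\sigma\beta/2 .
\]
Hence $F(\eps/\sigma)\le e^\eps F(0)+(e^\eps-1)\beta/2\le e^\eps F(0)+\delta$. Neighboring inputs have $Ax'-Ax=\eps a$ for some $a\in K$, so the tuple is $(\eps,\delta)$-DP.

\emph{Step 2: post-processing.} For each $l\in\mathbb Z$, let $i(l)$ minimize $\sum_j\Pr[|\sigma Z^i_j|>2^l]$ over $i$. This choice does not depend on the data. For a row $j$, define
\[
I_l:=\bigcap_{l'\ge l}\big[y_j^{i(l')}-2^{l'},\ y_j^{i(l')}+2^{l'}\big].
\]
These are nested compact intervals, and they contain $(Ax)_j$ for large $l$. Output the midpoint of the intersection of all the nonempty $I_l$. This rule commutes with translations, so its error $E$ does not depend on $x$.

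Suppose that $l$ is the largest integer with $|\sigma Z_j^{i(l)}|>2^l$. Then $I_{l+1}$ contains both $(Ax)_j$ and the output, so $|E_j|\le2^{l+2}$. If there is no such integer, then $E_j=0$. Therefore, for every $i$ and every $t>0$,
\begin{align*}
\E\sum_j\Phi\Big(\frac{|E_j|}{8t}\Big)
&\le\sum_l\Phi\Big(\frac{2^{l-1}}t\Big)\sum_j\Pr[|\sigma Z_j^{i(l)}|>2^l]\\
&\le\sum_l\Phi\Big(\frac{2^{l-1}}t\Big)\sum_j\Pr[|\sigma Z_j^{i}|>2^l]
\le\E\sum_j\Phi\Big(\frac{|\sigma Z^i_j|}t\Big).
\end{align*}
The last step uses superadditivity and $\sum_{l:2^l<z}2^{l-1}\le z$. So $[E]_\Phi\le8\sigma[Z^i]_\Phi$.
\end{proof}

\subsection{Choosing the metrics}

One noise vector serves all the metrics that are dominated by rare errors.

\begin{lemma}\label{lem:tail}
There is a smooth $Z^*$ with $[Z^*]_p\lesssim\opt_p$ for all $p\ge\max\{2,\ln m\}$, and with $[Z^*]_{\Phi_s}\lesssim\opt_{\Phi_s}$ for all $0<s\le1/m$.
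\end{lemma}

\begin{proof}
Lemma~\ref{lem:reg}(2) gives a smooth $Z^*$ and a number $\varrho\lesssim\opt_{\max}$ with $\Pr[\|Z^*\|_\infty>\varrho+3Dw]\le6(e^{-w}-\beta)_+$. This bound vanishes for $w\ge\Lambda$.

For $p\ge\ln m$ we have $m^{1/p}\le e$, so $[Z^*]_p\lesssim\varrho+D\min\{p,\Lambda\}$. Now use $\opt_{\max}\le\opt_p$ and Lemma~\ref{lem:one}.

For $s\le1/m$, take $w=\min\{\Lambda,\ln(6m/s)\}\ge1$ and $t=\varrho+3Dw$. If $w=\Lambda$, then $\mathcal H_{Z^*}(t)=0$. Otherwise $\mathcal H_{Z^*}(t)\le18mDe^{-w}=3Ds\le st$. So $[Z^*]_{\Phi_s}\le t\lesssim\varrho+D\min\{\Lambda,\ln(1/s)\}$. Every random vector $Z$ satisfies $\E\|Z\|_\infty\le t'+\mathcal H_Z(t')$ for all $t'>0$, so $\opt_{\max}\le2\opt_{\Phi_s}$. Lemma~\ref{lem:one} finishes the proof.
\end{proof}

For a sequence $\phi$ and indices $i<l$, let $\phi^{i,l}$ be the affine function that agrees with $\phi$ at $i$ and $l$.

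\begin{lemma}\label{lem:polygon}
Suppose that $\phi(1),\dots,\phi(N)$ satisfy $|\phi(j+1)-\phi(j)|\le C$, and that $\phi(j)\le\phi^{i,l}(j)+C$ whenever $i<j<l$. Then there is a set $I\subseteq[N]$ that contains $1$ and $N$ and has size $O((1+C)\sqrt N)$, such that $\phi^{i,l}(j)\le\phi(j)+C+1$ whenever $j$ lies between consecutive elements $i<l$ of $I$.
\end{lemma}

\begin{proof}
Let $c$ be the greatest convex minorant of $\phi$. Its graph consists of chords of $\phi$. Hence $c\le\phi\le c+C$, and the nondecreasing increments $\Delta_j=c(j+1)-c(j)$ lie in $[-C,C]$. Let $q=\lceil\sqrt N\rceil$. Let $I$ consist of $1$, $N$, the multiples of $q$, and all $1<j<N$ with $\lfloor q\Delta_j\rfloor\ne\lfloor q\Delta_{j-1}\rfloor$. Then $|I|\le3+q+2Cq$.

Consecutive elements $i<l$ of $I$ have $l-i\le q$, and $\Delta_i,\dots,\Delta_{l-1}$ differ by at most $1/q$. So $c^{i,l}\le c+1$ on $[i,l]$, and there $\phi^{i,l}\le c^{i,l}+C\le\phi+C+1$.
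\end{proof}

\subsection{Proof of Theorem~\ref{thm:powers}(2)}

We first establish two properties of the optimal error. For $2\le q\le p$,
\begin{equation}\label{eq:lipschitz}
\opt_q\le m^{1/q-1/p}\opt_p,\qquad \opt_p\lesssim(p/q)\,\opt_q .
\end{equation}
The first inequality is H\"older's. For the second, Lemma~\ref{lem:merge} with $k=1$ gives $\opt_p\lesssim[Z^{(q)}]_p$. Applying Lemma~\ref{lem:logconcave} to each coordinate and using $\|\cdot\|_p\le\|\cdot\|_q$ gives $[Z^{(q)}]_p\lesssim(p/q)[Z^{(q)}]_q$. Now use \eqref{eq:nearopt}.

Next, merge $Z^{(q)}$ and $Z^{(q')}$ by Lemma~\ref{lem:merge}, and use the convexity of $\ln[E]_p$ in $1/p$. This gives an interpolation inequality: for $q,q'\ge2$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:interp}
\opt_p\lesssim\opt_q^{1-\theta}\,\opt_{q'}^{\theta}\qquad\text{when }\frac1p=\frac{1-\theta}{q}+\frac{\theta}{q'} .
\end{equation}

Let $N=\lceil\ln m\rceil$ and $q_j=2N/j$ for $j\in[N]$. Then $m^{1/q_{j+1}-1/q_j}\le\sqrt e$ and $q_j/q_{j+1}\le2$. By \eqref{eq:lipschitz} and \eqref{eq:interp}, the sequence $\phi(j)=\ln\opt_{q_j}$ satisfies the hypotheses of Lemma~\ref{lem:polygon} with a universal $C$. Let $I$ be the resulting set. Merge $Z^*$ and the vectors $Z^{(q_i)}$, $i\in I$, into one private noise $E$. Put $U=\Gamma(\sqrt N)$.

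For $i\in I$ we have $[E]_{q_i}\lesssim U\opt_{q_i}$. Since $\ln[E]_{q_j}$ is convex in $j$, Lemma~\ref{lem:polygon} extends this to every $j\in[N]$. For $q_{j+1}\le p\le q_j$, it follows from \eqref{eq:lipschitz} that
\[
[E]_p\le\sqrt e\,[E]_{q_j}\lesssim U\opt_{q_j}\lesssim U\opt_p .
\]
This covers $2\le p\le2N$. For $p\ge2N$, Lemma~\ref{lem:tail} gives $[E]_p\lesssim U[Z^*]_p\lesssim U\opt_p$. \qed

\subsection{Proof of Theorem~\ref{thm:fact}(2)}

Factorizations can be merged directly. Suppose that $A=L_iR_i$ with $\|R_i\|_{1\to2}\le1$ for $i\in[k]$. Let $R$ stack the matrices $R_i/\sqrt k$, so that $\|R\|_{1\to2}\le1$. Express each row of $A$ through the $R_i$ for which the corresponding row of $L_i$ is shortest. This gives $A=LR$ with $\row(L)=\sqrt k\min_i\row(L_i)$ coordinatewise.

With $k=2$, H\"older's inequality gives \eqref{eq:interp} for $\gamma_{(p)}$ in place of $\opt_p$. Also $\gamma_{(p)}\le\gamma_{(q)}\le m^{1/q-1/p}\gamma_{(p)}$ for $q\le p\le\infty$. So Lemma~\ref{lem:polygon} applies to $\phi(j)=\ln\gamma_{(q_j)}(A)$, with $N$ and $q_j$ as above. Merge the optimal factorizations for $q_i$, $i\in I$. By the convexity of $\ln\|\row(L)\|_p$ in $1/p$, we get $\|\row(L)\|_{q_j}\lesssim N^{1/4}\gamma_{(q_j)}(A)$ for all $j$. Every $\ell_p$ norm on $\R^m$ with $2\le p\le\infty$ is within a factor $\sqrt e$ of some $\ell_{q_j}$ norm, which completes the proof. \qed

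\subsection{Proof of Theorem~\ref{thm:losses}(2)}

Merge $Z^*$ and the vectors $Z^{\Phi_s}$, for $s=2^i$ with $|i|\le\lceil\log_2m\rceil$, into one private noise $E$. By \eqref{eq:hinge}, every random vector $Z\in\R^m$ satisfies
\[
[Z]_{\Phi_s}\le[Z]_{\Phi_{s'}}\le\frac s{s'}[Z]_{\Phi_s}\quad(s'\le s),\qquad
\frac{\E\|Z\|_1}{2s}\le[Z]_{\Phi_s}\le\frac{\E\|Z\|_1}{s}\quad(s\ge m).
\]
Together with Lemma~\ref{lem:tail}, these show that $[E]_{\Phi_s}\lesssim\Gamma(\log m)\opt_{\Phi_s}$ for all $s>0$.

Now let $\Phi$ be any loss with $\opt_\Phi<\infty$, and put $Z=Z^\Phi$. Lemma~\ref{lem:merge} with $k=1$ gives $\opt_{\Phi_s}\lesssim[Z]_{\Phi_s}$. So there is $U\lesssim\Gamma(\log m)$ with $[E/U]_{\Phi_s}\le[Z]_{\Phi_s}$ for all $s>0$. Fix $t>0$. For every $s>\mathcal H_Z(t)/t$, two uses of \eqref{eq:hinge} give $\mathcal H_{E/U}(t)\le st$. Hence $\mathcal H_{E/U}\le\mathcal H_Z$ on $(0,\infty)$, and by continuity also at $0$. Every dilate of $\Phi$ is a positive mixture of the functions $(z-t)_+$. Therefore $[E/U]_\Phi\le[Z]_\Phi\lesssim\opt_\Phi$. \qed

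\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:reg}

It remains to prove Lemma~\ref{lem:reg}. We make the noise additive, then log-concave, and then smooth. Call a random vector $X$ \emph{stable} if
\begin{equation}\label{eq:stable}
\E\varphi(X+a)\le8\,\E\varphi(X)+7\beta\qquad\text{for all }a\in K\text{ and all Borel }\varphi:\R^m\to[0,1].
\end{equation}
Adding an independent random vector preserves stability.

\subsection{Additive noise}

\begin{lemma}[cf.~\cite{BDKT}]\label{lem:additive}
If $\M$ is $(\eps,\delta)$-DP and $e_\infty(\M)<\infty$, then there is a stable $X_0$ with $\E f(X_0)\le\sup_x\E f(\M(x)-Ax)$ for every continuous $f\ge0$.
\end{lemma}

\begin{proof}
Let $\chi$ be uniform on $[-N,N]^n$, and let $X_N=\M(\chi)-A\chi$. Let $a=Aw$ with $\|w\|_1\le1/\eps$. Apply \eqref{eq:group} with $j=\lceil1/\eps\rceil$, for which $e^{j\eps}\le e^2<8$. It gives
\[
\E\varphi(X_N+a)\le8\,\E\varphi\big(\M(\chi-w)-A(\chi-w)\big)+7\beta\le8\,\E\varphi(X_N)+7\beta+\frac{4}{N\eps},
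\]
because $\chi-w$ and $\chi$ are at total variation distance at most $\|w\|_1/(2N)$. The $X_N$ are tight, since $e_\infty(\M)<\infty$. Let $X_0$ be a weak limit along a subsequence $N\to\infty$. It satisfies \eqref{eq:stable} for continuous $\varphi$. Approximation in $L^1$ of the sum of the laws of $X_0$ and $X_0+a$ extends this to Borel $\varphi$. The bound on $\E f(X_0)$ follows from the portmanteau theorem.
\end{proof}

\subsection{Log-concave noise}

\begin{lemma}\label{lem:project}
Let $X$ be stable, integrable and not supported on a hyperplane. The density $h=e^{-V}$ of its log-concave projection satisfies, for all $a\in K$ and $0\le t\le1/2$,
\begin{equation}\label{eq:smallshift}
\int\big(h(y)-e^{32t}h(y+ta)\big)_+\,dy\le112\beta t .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ have density $h$. By Lemmas~\ref{lem:dss} and~\ref{lem:strassen}, we may assume that $\E[X\mid Y]=Y$. Jensen's inequality and \eqref{eq:equalV} then give $\E[V(X)\mid Y]=V(Y)$ almost surely. Fix a nonzero $a\in K$. The function
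\[
\underline V(z):=\min_{0\le t\le1}\big(V(z-ta)+16t\big)
\]
is convex, bounded below, and at most $V$. Where $V$ is finite, define
\[
T(z):=\max\{t\in[0,1]:V(z+ta)\le V(z)+16\},\qquad G(z):=V(z)-\underline V(z).
\]
We bound $\E[1-T(Y)]$ in terms of itself, in four steps.

\emph{(i) $\E[1-T(Y)]\le\E[1-T(X)]$.} Let $\bar T=\E[T(X)\mid Y]$. By Jensen's inequality,
\[
V(Y+\bar Ta)\le\E[V(X+T(X)a)\mid Y]\le\E[V(X)\mid Y]+16=V(Y)+16 .
\]
So $T(Y)\ge\bar T$.

\emph{(ii) $\E[1-T(X)]\le\frac12\E G(X)+7\beta$.} Let $\varphi=\min\{1,G/16\}$ where $V$ is finite, and $\varphi=1$ elsewhere. We claim that $1-T(z)\le\varphi(z+a)$ whenever $V(z)<\infty$. Put $\Delta=V(z+a)-V(z)$. The claim is clear if $\Delta\le16$ or $\Delta=\infty$. Otherwise convexity gives $T(z)\ge16/\Delta$, and so
\[
1-T(z)\le(\Delta-16)/16\le G(z+a)/16 .
\]
This proves the claim. Since $V(X)<\infty$ almost surely, \eqref{eq:stable} gives (ii).

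\emph{(iii) $\E G(X)\le\E G(Y)$.} This follows from \eqref{eq:equalV} and $\E\underline V(Y)\le\E\underline V(X)$.

\emph{(iv) $\E G(Y)\le\E[1-T(Y)]$.} By Fubini's theorem it suffices to work on one line parallel to $a$. Let $v(u)=V(y+ua)$. All integrals below are over the interior of the domain of $v$. There $G(y+ua)\le\int_{w<u}(v'(w)-16)_+\,dw$. If $v'(w)>16$, then convexity gives both
\[
\int_{u>w}e^{-v(u)}\,du\le\frac{e^{-v(w)}}{v'(w)}\qquad\text{and}\qquad T(y+wa)\le\frac{16}{v'(w)} .
\]
Exchanging the order of integration yields
\[
\int G(y+ua)e^{-v(u)}du\le\int_{v'(w)>16}\Big(1-\frac{16}{v'(w)}\Big)e^{-v(w)}dw\le\int\big(1-T(y+wa)\big)e^{-v(w)}dw .
\]

Together, (i)--(iv) give $\E[1-T(Y)]\le14\beta$. Hence $\Pr[T(Y)\ge1/2]\ge1-28\beta$. On $\{T\ge1/2\}$ we have $e^{16}h(y+a/2)\ge h(y)$. Consider
\[
F(t):=\int\min\{h(y),\,e^{32t}h(y+ta)\}\,dy .
\]
Then $F(0)=1$ and $F(1/2)\ge1-28\beta\ge1/2$. The integrand is log-concave in $(y,t)$, so $F$ is log-concave by Lemma~\ref{lem:logconcave}. For $0\le t\le1/2$ we obtain $F(t)\ge(1-28\beta)^{2t}\ge1-112\beta t$, which is \eqref{eq:smallshift}.
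\end{proof}

\subsection{Smooth noise}

Call a density $h$ \emph{regular} if it is the convolution of a density with a compactly supported $C^\infty$ density, and $\int(|\partial_ah|-33h)_+\le450\beta$ for all $a\in K$. The next lemma fixes the constant $C_0$.

\begin{lemma}\label{lem:three}
There is a universal $C_0\ge1$ such that, whenever $h$ is regular, $g=h*h*h$ is the density of a smooth random vector.
\end{lemma}

\begin{proof}
All derivatives of $h$ and $g$ are bounded and integrable. Fix $a\in K$ and write $\partial=\partial_a$. For a nonnegative function $f$, write $f\preceq g$ if $f\le Cg+\omega$ for a universal $C$ and a function $\omega\ge0$ with $\int\omega\le C\beta$.

We have $|\partial h|\le33h+\omega_0$ with $\omega_0\ge0$ and $\int\omega_0\le450\beta$. For $j\le3$, compute $\partial^jg$ by differentiating $j$ different factors once each. Expanding the convolution gives $|\partial^jg|\preceq g$.

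In particular, $|\partial g|\le33g+\omega_1$ with $\omega_1=\omega_0*h*h$. By Gr\"onwall's inequality,
\[
\max_{|t|\le1}g(z+ta)\le e^{33}\Big(g(z)+\int_{-1}^1\omega_1(z+ta)\,dt\Big)\preceq g(z).
\]
Consequently
\[
\max_{|t|\le1}|\partial^2g(z+ta)|\le\int_{-1}^1\big(|\partial^2g|+|\partial^3g|\big)(z+ta)\,dt\le Cg(z)+\omega(z),
\]
for a universal $C$ and some $\omega\ge0$ with $\int\omega\le C\beta$. Since $g(z\pm ta)\ge0$, Taylor's theorem gives
\[
|\partial g|\le g/t+t(Cg+\omega)/2\qquad(0<t\le1).
\]
Where $g>0$, choose $t=\sqrt{g/(g+\omega)}$. This yields $|\partial g|\le(1+C/2)g+\frac32\sqrt{g\omega}$. Therefore
\[
\int\big(|S_a|-1-C/2\big)_+^2\,g\le\tfrac94\int\omega\le\tfrac94C\beta ,
\]
and $C_0=1+9C/4$ works.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}

Let $\eta'=\eta/27$. Let $B$ have a $C^\infty$ log-concave density $b$ supported in $\{\|z\|_1\le\eta'\}$, for instance a rescaling of $\exp(-1/(1-\|z\|_2^2))$ on the unit ball. By superadditivity, $[B_Q]_\Phi\le\eta'[1]_\Phi$.

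Take $X_0$ from Lemma~\ref{lem:additive}, independent of $B$. Then $X_0+B$ is stable and integrable, and it has a density. Let $h$ be the density of its log-concave projection, and let $Y'$ have density $h_1=h*b$. By Lemma~\ref{lem:dss} and the triangle inequality,
\begin{equation}\label{eq:Yprime}
[Y'_Q]_\Phi\le\sup\nolimits_x[(\M(x)-Ax)_Q]_\Phi+2\eta'[1]_\Phi,\qquad \E\|Y'\|_\infty\le e_\infty(\M)+2\eta' .
\end{equation}
Convolution preserves \eqref{eq:smallshift}, so it holds for $h_1$. Divide it by $t$, let $t\downarrow0$, and apply Fatou's lemma. Doing this for both $a$ and $-a$ gives
\begin{equation}\label{eq:h1}
\int(|\partial_ah_1|-32h_1)_+\le224\beta\qquad(a\in K).
\end{equation}

\emph{Part (1).} The density $h_1$ is regular and log-concave. Let $Z$ be the sum of three independent copies of $Y'$. It is log-concave by Lemma~\ref{lem:logconcave} and smooth by Lemma~\ref{lem:three}. The norm bound follows from \eqref{eq:Yprime}.

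\emph{Part (2).} Let $\varrho_0=4(e_\infty(\M)+2\eta')$ and
\[
\kappa(z):=\Big(\exp\big(-(\|z\|_\infty-\varrho_0)_+/D\big)-\beta\Big)_+ .
\]
This function is Lipschitz and takes values in $[0,1]$. For $a\in K$ we have $\|a\|_\infty\le D$, so $|\partial_a\kappa|\le\kappa+\beta$ almost everywhere. By \eqref{eq:Yprime} and Markov's inequality, $\int\kappa h_1\ge\frac34(1-\beta)\ge\frac12$.

Let $h_2=\kappa h_1/\int\kappa h_1$. The product rule and \eqref{eq:h1} give $\int(|\partial_ah_2|-33h_2)_+\le2(224+1)\beta$. So $h_2*b$ is regular. Moreover, $h_2$ gives mass at most $2(e^{-w}-\beta)_+$ to $\{\|z\|_\infty>\varrho_0+Dw\}$.

Let $Z^*$ be the sum of three independent vectors with density $h_2*b$. It is smooth by Lemma~\ref{lem:three}. By a union bound,
\[
\Pr\big[\|Z^*\|_\infty>3(\varrho_0+\eta')+3Dw\big]\le6(e^{-w}-\beta)_+ .
\]
Since $3(\varrho_0+\eta')=12e_\infty(\M)+\eta$, the proof is complete. \qed

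\end{document}
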